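# CONVEX SEPARATION AT THE SPARK BOUND: HOW MANY SUBSPACES MUST INTERACT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sum of components from $k$ out of $m$ subspaces, each of dimension $r$, can be uniquely decomposable in ambient dimension $2kr$. Subspace Base Pursuit, whose penalty examines one subspace at a time, uses about $4kr$. We ask how many subspaces the terms of a convex, positively homogeneous penalty must examine together to close this gap. For large subspaces and $1\ll k\ll m$, the answer is of order $m/k$. If each term involves $o(m/k)$ subspaces, then $(4-o(1))kr$ dimensions are necessary, however the subspaces and the penalty are designed. Terms involving $O_\epsilon(m/k)$ subspaces achieve $(2+\epsilon)kr$. For random subspaces, even terms involving $o(m)$ subspaces give no improvement.

***Index Terms***— subspace sparse, spark, subspace base pursuit, interaction order.

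## 1. INTRODUCTION

Let $A_1,\dots,A_m\in\mathbb R^{d\times r}$ be bases of $m$ subspaces of $\mathbb R^d$. The separation problem is to recover the blocks $x_i$ from

$$y=Ax=\sum_{i=1}^m A_ix_i \tag{1}$$

when $x$ is *$k$-sparse*, meaning that at most $k$ blocks are nonzero. Ganesh, Zhou and Ma [1] showed that the solution is unique when the *spark* of the subspaces, the least number of nonzero blocks in a nonzero null vector of $A$, exceeds $2k$. For $m\ge2k$, this is possible exactly when $d\ge 2kr$. They also proposed Subspace Base Pursuit (SBP), which minimizes $\sum_i\|A_ix_i\|_2$. Unlike the usual $\ell_2/\ell_1$ norm, this penalty is built from the subspaces themselves, one at a time. It is natural to ask what is gained by building it from two, three or $\ell$ subspaces at a time.

For Gaussian matrices, $\ell_2/\ell_1$ minimization was analyzed in [2, 3], and about $4kr$ dimensions suffice when the blocks are long. The necessary conditions in [4, 5] hold for all matrices, but lose constant factors and cannot distinguish $2kr$ from $4kr$. General convex penalties are compared in [6] through measures that do not depend on the matrix, and in [7] for Gaussian matrices independent of the penalty. These results do not cover the joint design of a penalty and a set of subspaces.

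In this paper, we introduce the *interaction order* $\ell$ of a penalty and locate the order at which the gap closes. Suppose that $k$, $m/k$ and $r/\log^2(m/k)$ tend to infinity. Up to a factor $1+o(1)$, the ambient dimension needed to separate all $k$-sparse signals is as follows.

| Order | Best subspaces | Random subspaces |
|---|---|---|
| $\ell\ll m/k$ | $4kr$ | $4kr$ |
| $m/k\ll\ell\ll m$ | $2kr$ | $4kr$ |
| $\ell=m$ | $2kr$ | $2kr$ |

## 2. INTERACTION ORDER

A real function is *sublinear* if it is convex and positively homogeneous. A *penalty of order $\ell$* is a function

$$F=\sum_{J\subseteq[m],\ |J|\le\ell}f_J, \tag{2}$$

where $f_J$ is sublinear and depends only on the blocks in $J$. The terms may overlap arbitrarily, and each may be chosen with knowledge of the whole of $A$. We say that $F$ is *$k$-separating* if every $k$-sparse $x$ is the unique minimizer of $F(z)$ subject to $Az=Ax$. Whether such a penalty exists does not depend on the choice of bases.

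SBP has order one, fused penalties have order two, and sums of norms over overlapping groups of $\ell$ blocks have order $\ell$. Write $\|z\|_{2,1}\doteq\sum_i\|z_i\|_2$ and $L\doteq\log(em/k)$, where $1\le k<m$.

We begin with the two extreme orders. The first lemma combines McShane's extension formula [10] with the control functions of difference-convex analysis [11].

**Lemma 1.** *Let $B$ be a matrix with columns grouped into blocks and with no nonzero $2t$-sparse null vector. There are a map $D$ and a function $\Psi$ such that $D(y)$ is $t$-sparse for every $y$, $D(Bx)=x$ for every $t$-sparse $x$, and*

$$f(z)=\|z-D(Bz)\|_{2,1}+\Psi(Bz) \tag{3}$$

*is sublinear.*

*Proof.* Choose $M$ with $\|w\|_\infty\le M\|Bw\|_2$ for all $2t$-sparse $w$. For each scalar coordinate $a$, let

$$D^0_a(y)=\min_{|I|\le t}\ \inf_{z\text{ supported on }I}\big(z_a+M\|y-Bz\|_2\big),$$

where $I$ ranges over sets of blocks. Each infimum is at least $-M\|y\|_2$ and is sublinear in $y$. The choice of $M$ gives $D^0(Bx)=x$ for $t$-sparse $x$. With empty maxima equal to zero, put

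$$\lambda=\min_{|I|\le t}\ \max_{a\text{ outside }I}|D_a^0|,\qquad D_a=\max(D_a^0-\lambda,0)+\min(D_a^0+\lambda,0).$$

Then $D(y)$ is always $t$-sparse, and it equals $D^0(y)$ whenever the latter is $t$-sparse.

Differences of sublinear functions form a vector space closed under maxima and minima, because

$$\max(\varphi-\psi,\varphi'-\psi')=\max(\varphi+\psi',\varphi'+\psi)-(\psi+\psi').$$

Thus $D_a=\varphi_a-\psi_a$ with $\varphi_a,\psi_a$ sublinear. For $\Psi=\sum_a(\varphi_a+\psi_a)$ we have

$$f(z)=\max_{u:\ \|u_i\|_2\le1\ \forall i}\Big\{\langle u,z\rangle+\sum_a\big[(1-u_a)\varphi_a(Bz)+(1+u_a)\psi_a(Bz)\big]\Big\}.$$

Since $|u_a|\le1$, this is a maximum of sublinear functions. □

Take $B=A$ and $t=k$. On the feasible set of a $k$-sparse $x$, (3) equals $\|z-x\|_{2,1}$ plus a constant. Hence a $k$-separating penalty of order $m$ exists exactly when the spark exceeds $2k$.

For order one, we recall three facts about standard Gaussian vectors $\omega$ and matrices [12, Ch. 8–9].

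- **(G1)** A 1-Lipschitz function of $\omega$ exceeds its mean by $u$ with probability at most $e^{-u^2/2}$.
- **(G2)** For $N\ge n$, the singular values of an $N\times n$ Gaussian matrix lie within $\sqrt n+u$ of $\sqrt N$, except with probability $2e^{-u^2/2}$.
- **(G3)** (Gordon) Let $K$ be a set of unit vectors. If $\sqrt d\ge\mathbb E\sup_{v\in K}\langle\omega,v\rangle+1+u$, the kernel of a Gaussian matrix with $d$ rows misses $K$, except with probability $e^{-u^2/2}$.

The next lemma is a non-asymptotic form of the known estimate [3].

**Lemma 2.** *Let $A$ be Gaussian, $0\le\eta\le1$, and $\sqrt d\ge(2+\eta)\sqrt{kr}+5\sqrt{kL}+u$. With probability at least $1-e^{-u^2/2}$,*

$$(1+\eta)\sum_{i\in\Lambda}\|v_i\|_2<\sum_{i\notin\Lambda}\|v_i\|_2\qquad\text{for all }0\ne v\in\ker A,\ |\Lambda|\le k. \tag{4}$$

*Proof.* A unit vector violating the inequality has $\|v\|_{2,1}\le(2+\eta)\sqrt k$. Put $\gamma=\sqrt{2\log(m/k)}$ and $e_i=(\|\omega_i\|_2-\sqrt r-\gamma)_+$. Then

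$$\langle\omega,v\rangle\le(2+\eta)\sqrt k(\sqrt r+\gamma)+\|e\|_2.$$

By (G1), $\mathbb E\|e\|_2^2\le2me^{-\gamma^2/2}=2k$. Since $3\gamma\sqrt k+\sqrt{2k}+1\le5\sqrt{kL}$, (G3) applies. □

If $k$ and $r/L$ tend to infinity and $d\ge kr$, then (G2) gives $\|A_iz\|_2=(1+o(1))\sqrt d\,\|z\|_2$ for all $i$ and $z$ with high probability. Lemma 2 therefore shows that SBP is $k$-separating for random subspaces in dimension $(4+o(1))kr$.

**Notation:** Let $V=\ker A$, and let $v_\Lambda$ be $v$ with the blocks outside $\Lambda$ set to zero. Given a $k$-separating penalty (2), define the seminorms $g_J(z)=f_J(z)+f_J(-z)$ and $G=\sum_Jg_J$. For $v\in V$, the vectors $\mp v_\Lambda$ and $\pm v_{\Lambda^c}$ give the same observation, so

$$G(v_\Lambda)<G(v_{\Lambda^c})\qquad\text{for all }0\ne v\in V,\ |\Lambda|\le k. \tag{5}$$

By compactness, (5) survives the addition of a small multiple of $\|\cdot\|_{2,1}$ to $G$. Our lower bounds use only (5), so we assume that $G$ is a norm.

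## 3. PENALTIES OF LOW ORDER

The following theorem holds for every set of subspaces and every $r$.

**Theorem 1.** *If a $k$-separating penalty of order $\ell$ exists, then for every $\eta\in(0,1)$,*

$$d\ \ge\ 4kr\left[1-2\eta-\frac4{\eta^2}\Big(\frac{\ell k}{m}+e^{-\eta^2k/2}\Big)\right]. \tag{6}$$

*In particular, $d\ge4kr\big[1-O\big((\ell k/m)^{1/3}+k^{-1/3}\big)\big]$.*

We need two lemmas. The first produces null vectors whose blocks are amplified by prescribed random factors. It rests on a familiar fact [13]: the mean and mean square of a multi-affine polynomial in independent variables depend only on their first two moments.

**Lemma 3.** *Let $\rho_1,\dots,\rho_m$ be independent, with mean $1$ and second moment $1/p$. Let $\xi\in\mathbb R^{mr}$ be independent of them, with $\mathbb E\xi\xi^T=I$. There are a number $\nu\ge pmr-d$ and random vectors $h_i\in\mathbb R^r$, each a function of $\xi$ and $(\rho_j)_{j\ne i}$ only, such that $(\rho_ih_i)_{i\le m}\in V$ and*

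$$\sum_i\mathbb E\langle\xi_i,h_i\rangle=\nu,\qquad\sum_i\mathbb E\|h_i\|_2^2=p\nu. \tag{7}$$

*Proof.* For $T\subseteq[m]$, let $P_T$ be the orthogonal projection onto the null vectors supported on $T$. Its rank is at least $r|T|-d$. Given $\xi$, let $Q:\mathbb R^m\to V$ be the unique multi-affine polynomial with

$$Q(\mathbf 1_T/p)=P_T\xi\qquad\text{for all }T.$$

Its $i$th block vanishes at every grid point with $z_i=0$. Hence $Q_i(z)=z_ih_i(z)$, where $h_i$ does not involve $z_i$. Evaluate $h_i$ at $z=\rho$.

Now let $T$ contain each index independently with probability $p$, independently of $\xi$. Put $\nu=\mathbb E\operatorname{tr}P_T\ge pmr-d$. The coordinates of $\mathbf 1_T/p$ have the same first two moments as those of $\rho$. Therefore

$$\mathbb E\langle\xi,Q(\rho)\rangle=\mathbb E\langle\xi,P_T\xi\rangle=\nu,\qquad\mathbb E\|Q(\rho)\|_2^2=\mathbb E\|P_T\xi\|_2^2=\nu.$$

Since $\rho_i$ is independent of $(\xi,h_i)$, these are the identities (7). □

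A term of order $\ell\ll m/k$ that contains one block of a random support rarely contains a second. However, the null vector depends on the support, and could be large in precisely these exceptional terms. The second lemma excludes this, with no loss depending on $r$ or on the number of terms.

**Lemma 4.** *Let $\phi_J$ be finitely many seminorms with $\sum_J\phi_J\le\|\cdot\|_2$. Let $X$ be a random vector, and let $E_J$ be events of probability at most $\delta>0$, with arbitrary joint distribution. Then*

$$\mathbb E\sum_J\mathbf 1_{E_J}\phi_J(X)\le2\sqrt{\delta\,\mathbb E\|X\|_2^2}.$$

*Proof.* Take $n=\lceil1/\delta\rceil$ independent copies $(X^a,(E^a_J)_J)$. Let $Y=\sum_a\sigma_aX^a$, with independent uniform signs $\sigma_a$. By Jensen's inequality,

$$\mathbb E_\sigma\phi_J(Y)\ \ge\ \max_a\phi_J(X^a)\ \ge\ \sum_a\frac{\mathbf 1_{E_J^a}\phi_J(X^a)}{1+\sum_{b\ne a}\mathbf 1_{E_J^b}}.$$

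Each denominator is independent of its numerator and has mean at most $2$. Thus $\mathbb E\phi_J(Y)\ge\frac n2\,\mathbb E[\mathbf 1_{E_J}\phi_J(X)]$. Sum over $J$ and use $\mathbb E\|Y\|_2\le\sqrt{n\,\mathbb E\|X\|_2^2}$. □

*Proof of Theorem 1.* Let $g_{J,i}$ be the restriction of $g_J$ to vectors supported on block $i$. Then $N_i=\sum_{J\ni i}g_{J,i}$ is a norm on $\mathbb R^r$.

By John's theorem [14], we can change the basis of each block so that $N_i\le\|\cdot\|_2$ and $I=\sum_jc_ju_ju_j^T$, where $c_j>0$ and the $u_j$ are unit vectors satisfying $|\langle u_j,\cdot\rangle|\le N_i$. Independently for each $i$, let $\xi_i$ take each value $\pm\sqrt r\,u_j$ with probability $c_j/(2r)$. Then

$$\mathbb E\xi\xi^T=I,\qquad\langle\xi_i,z\rangle\le\sqrt r\,N_i(z). \tag{8}$$

Put $\beta=(1-\eta)k/m$ and $\theta=(1-\eta)\beta/(1-\beta)$. Let $\Lambda$ contain each index independently with probability $\beta$, independently of $\xi$. Set

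$$\rho_i=\frac{\mathbf 1_{i\in\Lambda}+\theta\,\mathbf 1_{i\notin\Lambda}}{(2-\eta)\beta}.$$

Then $\mathbb E\rho_i=1$. Since $\beta+(1-\beta)\theta^2\le\beta/(1-\beta)$,

$$p\doteq\frac1{\mathbb E\rho_i^2}\ \ge\ (2-\eta)^2\beta(1-\beta)\ \ge\ \frac{4k}m\Big(1-2\eta-\frac km\Big). \tag{9}$$

Take $h_i$ and $\nu$ from Lemma 3. For $i\in J$, let $E_{J,i}$ be the event that $\Lambda\setminus\{i\}$ meets $J$ or has at least $k$ elements. The union and Chernoff bounds give

$$\Pr(E_{J,i})\le\delta\doteq(\ell-1)k/m+e^{-\eta^2k/2}.$$

We claim that, for every outcome,

$$\sum_{i\in\Lambda}\sum_{J\ni i}(1-\mathbf 1_{E_{J,i}})\,g_{J,i}(h_i)\ \le\ \theta\sum_{i\notin\Lambda}N_i(h_i). \tag{10}$$

If $|\Lambda|>k$, the left side is zero. Otherwise, apply the non-strict form of (5) to $v=(\rho_ih_i)_i$. On its left side, keep only the terms with $|J\cap\Lambda|=1$. On its right side, use the triangle inequality. This proves (10).

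Define

$$U=\sum_i\mathbb EN_i(h_i),\qquad R=\sum_i\mathbb E\sum_{J\ni i}\mathbf 1_{E_{J,i}}g_{J,i}(h_i).$$

The event $i\in\Lambda$ is independent of $(h_i,(E_{J,i})_J)$. Taking expectations in (10) gives $\beta(U-R)\le\theta(1-\beta)U$, that is, $\eta U\le R$.

By (7) and (8), $U\ge\nu/\sqrt r$. By Lemma 4, Cauchy–Schwarz and (7), $R\le2\sqrt{\delta mp\nu}$. Hence $\nu\le4\delta pmr/\eta^2$, and

$$d\ge pmr-\nu\ge pmr\,(1-4\delta/\eta^2).$$

Together with (9), this gives (6) whenever its right side is positive. For the last assertion, take $\eta=(\ell k/m)^{1/3}+k^{-1/3}$, the case $\eta\ge1$ being trivial. □

## 4. PENALTIES THAT REACH THE SPARK BOUND

We now show that the scale $m/k$ in Theorem 1 is the right one.

**Theorem 2.** *There is an absolute constant $C$, and for each $\epsilon\in(0,1)$ a constant $C_\epsilon$, with the following property. If $k\ge C_\epsilon$ and $r\ge C_\epsilon L^2$, then there are $m$ subspaces of dimension $r$ in $\mathbb R^d$ and a $k$-separating penalty of order $\ell$, where*

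$$d\le(2+\epsilon)kr,\qquad\ell\le C\,\frac{\log(2/\epsilon)}{\epsilon^2}\cdot\frac mk.$$

The construction spreads each block over many short codes and repairs the few overloaded ones with an outer code. This architecture is due to Alon, Edmonds and Luby [8] and to Guruswami and Indyk [9]. Lemma 1 lets us express both decoding stages as one convex penalty of low order. The parameters are

$$\delta=\frac\epsilon{10},\qquad c=\frac{\delta^2}5,\qquad\zeta=\frac\delta{160},$$

$$t=\Big\lceil\frac1c\log\frac4{c\zeta}\Big\rceil,\qquad H=\Big\lceil\frac{8L}{c\zeta}\Big\rceil,\qquad b=\Big\lceil\frac{(1+2\delta)k}t\Big\rceil,\qquad s=\lceil\zeta kH\rceil.$$

We choose $C_\epsilon$ so that $t\le\delta k$ and $r\ge H(L+\log(1/\zeta))$.

---

**Construction 1.**

1. Split each block $x_i$ into $H$ *pieces* $x_{i,1},\dots,x_{i,H}$, of dimensions $r_h\in\{\lfloor r/H\rfloor,\lceil r/H\rceil\}$.
2. For each $h\le H$, independently draw a uniform partition of $[m]$ into $b$ *cells* whose sizes differ by at most one.
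3. For each cell $J$ of partition $h$, measure $x_{J,h}\doteq(x_{i,h})_{i\in J}$ by $B_{J,h}$, the Kronecker product of $I_{r_h}$ with a $2t\times|J|$ Vandermonde matrix with distinct nodes.
4. Append rows whose kernel satisfies (4) with $\eta=0$, with pieces in place of blocks and $s$ in place of $k$. All the rows together form $A$.
5. Let $F(z)=\sum_{h,J}f_{J,h}(z_{J,h})$, where $f_{J,h}$ is the function (3) for $B_{J,h}$, with decoder $D_{J,h}$.

---

*Proof of Theorem 2.* Any $2t$ columns of the Vandermonde matrix are independent, so Lemma 1 applies in step 5. The order of $F$ is at most $\lceil m/b\rceil\le2tm/k$, as required.

We next count rows. Step 3 uses $2tbr\le(2+6\delta)kr$ rows. For step 4, apply Lemma 2 with $u=1$ to $mH$ blocks of dimension $\lceil r/H\rceil\le2r/H$, and delete the unused columns. Since $\log(emH/s)\le r/H$ and $s\le2\zeta kH$, this takes at most $80sr/H\le\delta kr$ rows. Thus $d\le(2+\epsilon)kr$.

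Fix a set $\Lambda$ of size $k$. Call $Z_J=|J\cap\Lambda|$ the *load* of a cell, and put

$$W_h=\sum_{J\text{ in partition }h}Z_J\mathbf 1_{Z_J>t}.$$

We show that, with positive probability,

$$\sum_hW_h\le\zeta kH/2\qquad\text{for all such }\Lambda. \tag{11}$$

For a single partition, we may equally regard the cells as fixed and $\Lambda$ as uniform. The indicators of a uniform $k$-subset are negatively associated [15]. In particular, for nonnegative increasing functions of disjoint sets of indicators, the mean of the product is at most the product of the means.

The mean load is at most $k/b+1\le t/(1+\delta)$, so $\mathbb E(1+\delta)^{Z_J}\le e^{t\delta/(1+\delta)}$. Also $\log(1+\delta)-\delta/(1+\delta)\ge2c$. Hence

$$\mathbb E\big[e^{cZ_J}\mathbf 1_{Z_J>t}\big]\le e^{ct}(1+\delta)^{-t}\,\mathbb E(1+\delta)^{Z_J}\le e^{-ct}\le c\zeta/4.$$

Negative association and $b\le k$ now give $\mathbb Ee^{cW_h}\le e^{kc\zeta/4}$. By independence of the partitions and Markov's inequality, (11) fails for a given $\Lambda$ with probability at most $e^{-kHc\zeta/4}\le e^{-2kL}$. There are at most $e^{kL}$ sets $\Lambda$, so we can fix partitions satisfying (11).

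Let $x$ be supported in such a $\Lambda$, and define $e$ by

$$e_{J,h}=x_{J,h}-D_{J,h}(B_{J,h}x_{J,h}).$$

This vanishes if $Z_J\le t$. Otherwise it has at most $Z_J+t\le2Z_J$ nonzero pieces. By (11), the set $\Omega$ of nonzero pieces of $e$ has size at most $s$.

A nonzero $v\in\ker A$ satisfies $B_{J,h}v_{J,h}=0$ for every cell. Adding it to $x$ therefore leaves the arguments of $D$ and $\Psi$ in (3) unchanged. By step 4,

$$
\begin{aligned}
F(x+v)-F(x)&=\sum_{i,h}\big(\|e_{i,h}+v_{i,h}\|_2-\|e_{i,h}\|_2\big)\\
&\ge\sum_{(i,h)\notin\Omega}\|v_{i,h}\|_2-\sum_{(i,h)\in\Omega}\|v_{i,h}\|_2>0.
\end{aligned}
$$

Thus $F$ is $k$-separating. This also forces each $A_i$ to have rank $r$. □

Theorems 1 and 2, together with Section 2, give the following.

**Corollary 1.** *Let $d_\ell$ be the least dimension containing $m$ subspaces of dimension $r$ that admit a $k$-separating penalty of order $\ell$. If $k$, $m/k$ and $r/L^2$ tend to infinity, then*

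$$\frac{d_\ell}{kr}\to4\quad\text{if }\frac{\ell k}m\to0,\qquad\qquad\frac{d_\ell}{kr}\to2\quad\text{if }\frac{\ell k}m\to\infty.$$

## 5. RANDOM SUBSPACES

Gaussian subspaces, as used in the simulations of [1], are asymptotically optimal at orders $o(m/k)$ and at order $m$. They are not optimal in between, even if the penalty is chosen after the subspaces are drawn.

**Theorem 3.** *For each $\epsilon\in(0,1)$ there is a constant $C$ with the following property. Let $A$ be Gaussian, with $k\ge C$, $m\ge Ck$, $r\ge CL$ and $d\le(4-\epsilon)kr$. With probability at least $1-e^{-kr/C}$, no penalty of order $\ell\le m/C$ is $k$-separating.*

*Proof.* Put $n=kr$ and $\eta=\epsilon/40$, and fix an integer $q\ge9/\eta^2$. Adding rows preserves separation, so assume $d=\lfloor(4-\epsilon)n\rfloor$. All constants below depend only on $\epsilon$. Call an event *likely* if it fails with probability $O(e^{-cn})$ for some $c>0$.

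Fix disjoint sets $\Lambda,\Lambda'$ of sizes $k$ and $qk$, and let $A_\Lambda,A_{\Lambda'}$ be the corresponding submatrices. By the Marchenko–Pastur theorem [16], the singular values of $A_\Lambda/\sqrt n$ have a limiting distribution whose support starts at $\sqrt{4-\epsilon}-1\le1-10\eta$. Each singular value is 1-Lipschitz in the entries. Thus, by (G1), for some $c_0>0$ it is likely that $n_0=\lceil c_0n\rceil$ singular values of $A_\Lambda$ are at most $(1-8\eta)\sqrt n$.

Let $P$ project onto the right singular vectors of the $n_0$ smallest singular values. Put $B=-A_{\Lambda'}^+A_\Lambda P$, and let $P'$ project onto the range of $B$. By (G2), it is likely that all $d$ singular values of $A_{\Lambda'}$ exceed $(\sqrt q-3)\sqrt n$. On these events,

$$\|B\|\le(1-7\eta)/\sqrt q.$$

For an independent Gaussian $\omega\in\mathbb R^n$, let $v$ equal $P\omega$ on $\Lambda$, $B\omega$ on $\Lambda'$, and zero elsewhere. Then $v\in V$. Given $A$, its two parts have covariances $P$ and $BB^T\preceq\|B\|^2P'\preceq I$.

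By rotation invariance, the ranges of $P$ and $P'$ are uniformly distributed $n_0$-dimensional subspaces of $\mathbb R^n$ and $\mathbb R^{qn}$. Consider such a projection in $\mathbb R^N$, compressed to $j\le n_0$ fixed coordinates. Its extreme eigenvalues have the law of the extremes of $\|Y_0z\|_2^2/\|Yz\|_2^2$, where $Y$ is an $N\times j$ Gaussian matrix and $Y_0$ consists of its first $n_0$ rows.

Put $a=\sqrt{n_0/n}$. By (G2), there is $\delta>0$ such that, for any fixed set $K$ of at most $\delta k$ blocks, it is likely that

$$
\begin{aligned}
\operatorname{Cov}(v_K)&\succeq\big((1-\eta)a\big)^2I&&\text{if }K\subseteq\Lambda,\\
\operatorname{Cov}(v_K)&\preceq\big((1-6\eta)a/q\big)^2I&&\text{if }K\subseteq\Lambda',
\end{aligned}\tag{12}
$$

as matrices on the coordinates in $K$. There are at most $e^{2(q+1)kL}$ triples $(\Lambda,\Lambda',K)$, and $n\ge CkL$. So all of the above events hold simultaneously with probability at least $1-e^{-n/C}$. Fix such an $A$, and suppose that (5) holds for a penalty of order $\ell\le m/C$.

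Let $\Gamma_J(K)=\mathbb E\,g_J(\omega'_K)$, with $\omega'$ Gaussian in $\mathbb R^{mr}$. By Jensen's inequality, the mean of a seminorm of a centered Gaussian vector increases with its covariance. In particular, $\Gamma_J$ is increasing in $K$. It is also subadditive. Taking the mean over $\omega$ in (5) and using (12), we obtain

$$
\begin{aligned}
(1-\eta)a\sum_J\Gamma_J(\Lambda)\mathbf 1_{|J\cap\Lambda|\le\delta k}\ \le\ &\frac{(1-6\eta)a}q\sum_J\Gamma_J(\Lambda')\\
&+\sum_J\Gamma_J(\Lambda')\mathbf 1_{|J\cap\Lambda'|>\delta k}.
\end{aligned}\tag{13}
$$

Now choose $(\Lambda,\Lambda')$ uniformly. Splitting $\Lambda'$ into $q$ random sets of size $k$ gives $\mathbb E\Gamma_J(\Lambda')\le q\,\mathbb E\Gamma_J(\Lambda)$. For $K\in\{\Lambda,\Lambda'\}$, any $i$, and $C$ large enough,

$$\Pr\big(|J\cap K|>\delta k\ \big|\ i\in K\big)\le2^{qk}\Big(\frac\ell{m-1}\Big)^{\lfloor\delta k\rfloor}\le e^{-k}.$$

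By subadditivity and then monotonicity,

$$\mathbb E\big[\Gamma_J(K)\mathbf 1_{|J\cap K|>\delta k}\big]\le\frac{qk}m\,e^{-k}\sum_i\Gamma_J(\{i\})\le qke^{-k}\,\mathbb E\Gamma_J(\Lambda).$$

Average (13) and divide by $a\sum_J\mathbb E\Gamma_J(\Lambda)$, which is positive because $G$ is a norm. This yields

$$(1-\eta)(1-qke^{-k})\le1-6\eta+qke^{-k}/a.$$

Since $a\ge\sqrt{c_0}$, this is false for $k\ge C$ when $C$ is large enough. □

## 6. CONCLUSION

The factor of two between SBP and the spark bound can be removed without giving up convexity. With designed subspaces, the transition occurs when each term of the penalty involves on the order of $m/k$ subspaces, which is the point at which a term typically sees several active components. With random subspaces, some term must involve a constant fraction of all of them.

We have not determined $d_\ell/(kr)$ when $\ell k/m$ tends to a positive constant, beyond the bounds of Theorems 1 and 2. We also leave open whether the lower bounds extend to non-homogeneous convex terms, and whether $r\gg L$ suffices in Theorem 2.
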